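\documentclass[12pt,a4paper,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}

\title{Accuracy Barriers for Stability-Preserving Two-Sided Balanced Truncation over Finite-Frequency Ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The interval-type frequency-dependent balanced truncation of Du and Benner preserves stability and has an in-band error bound. We determine how far it can be improved within the class of \emph{two-sided} methods. These obtain both Gramians, by duality, from one arbitrary coordinate-free rule, and may also use a M\"obius transformation, a rational weight and any feedthrough term. For scalar complex systems we prove two sharp barriers. First, fix an interval of half-width $\varpi_d$ and consider systems with normalized residues whose poles are at distance at least $L>\varpi_d$ from its center. For every reduced order, the least worst-case in-band error of a stability-preserving two-sided method is exactly $\varpi_d/(L^2-\varpi_d^2)$, which a static gain already achieves. Second, if stability is preserved at all orders and the weights have bounded degree, then for any distinct stable poles and almost all residues the error is not $o(\varpi_d)$ as the interval shrinks. The method of Du and Benner attains this rate. Without stability preservation, or without duality, the error can be exponentially small in the reduced order $r$ and of size $O(\varpi_d^{r+1})$.
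\end{abstract}

\section{Introduction and Problem Formulations}

Consider a stable minimal single-input single-output system with distinct poles,
\begin{equation}\label{sys}
G(s)=C(sI-A)^{-1}B+D=D+\sum_{k=1}^n\frac{g_k}{s-\lambda_k},\qquad \re\lambda_k<0,\quad g_k\neq0 .
\end{equation}
As in \cite{DB1}, the data are complex unless stated otherwise. Let $[\varpi_1,\varpi_2]$ be a frequency interval with center $\varpi_c$ and half-width $\varpi_d>0$. Finite-frequency model reduction seeks a model $G_r$ of order $r<n$ with small in-band error
\begin{equation}
E(G,G_r)=\sup_{\omega\in[\varpi_1,\varpi_2]}|G(\jmath\omega)-G_r(\jmath\omega)| .
\end{equation}
Standard balanced truncation \cite{Moore} preserves stability \cite{PS} but ignores the interval. The main ways of adapting it are the following.

(1) \emph{Singular perturbation approximation} (SPA) \cite{LA} keeps the standard Gramians and truncates $A^{-1}$ in place of $A$. It preserves stability and is exact at $\omega=0$.

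(2) \emph{Frequency-weighted and frequency-limited Gramians} \cite{Enns,GJ} emphasize the interval in the Gramian integrals. Stability may be lost when both Gramians are changed. The modifications in \cite{WSL,GA} restore it by altering the Lyapunov equations in a way that depends on the state coordinates.

(3) \emph{Frequency-dependent balanced truncation} (FDBT) was introduced by Du and Benner \cite{DB1}. Their single-frequency (SF-type) method applies a M\"obius transformation to $A$ and may lose stability; see \cite{DB2,BBG} for related transformations. Their interval-type method multiplies $B$ and $C$ by a function of $A$. It preserves stability, and its in-band error bound tends to zero with $\varpi_d$.

Du and Benner close by proposing to look for other forms of FDBT with sharper bounds. The negative results that we know of concern particular Gramians. For example, Van Gestel et al.\ \cite{VG} refuted a conjectured error bound for Enns' method. Such results leave open whether some better Gramian gives both stability and high in-band accuracy.

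We prove lower bounds that hold for all \emph{two-sided} methods (Definition \ref{def:method}). Such a method computes a controllability Gramian from $(A,B)$ by any rule that respects changes of coordinates, and an observability Gramian by applying the same rule to the dual system. No formula, continuity or Lyapunov inequality is assumed. Our contributions are threefold.

First, we show that stability preservation by itself limits the correlation that the Gramian can assign to two modes (Proposition \ref{prop:corr}). For direct truncation, the limit is exactly the correlation in the standard Gramian.

Second, for $L>\varpi_d$ let $\mathcal G_L$ be the set of systems \eqref{sys}, of any order $n$, with $|\lambda_k-\jmath\varpi_c|\ge L$ and $|g_k|\le1/n$ for all $k$. Put
\begin{equation}
E_0=\frac{\varpi_d}{L^2-\varpi_d^2},\qquad \tau=\frac{\varpi_d}{L}.
\end{equation}
For every $r$, the least worst-case error on $\mathcal G_L$ of a stability-preserving two-sided method is exactly $E_0$ (Theorem \ref{thm:fixed}). A model with no states does as well. Theorem \ref{thm:real} gives a version for real direct truncation and SPA at even orders.

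Third, as the interval shrinks, two-sided methods that preserve stability at all orders and have weights of bounded degree are at most first-order accurate on almost every system (Theorem \ref{thm:order}). Interval-type FDBT has this order (Proposition \ref{prop:attain}), so its rate is optimal in the class. Table \ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{In-band error at reduced order $r$}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Method & Worst case on $\mathcal G_L$ & Fixed system, $\varpi_d\to0$\\ \hline
Static gain & $\le E_0$ & $O(\varpi_d)$\\ \hline
Any stability-preserving two-sided method & $\ge E_0$ & a.e.\ not $o(\varpi_d)$ (bounded-degree weights)\\ \hline
Interval-type FDBT & $\ge E_0$ & $O(\varpi_d)$\\ \hline
Example \ref{ex:unstable} (stability not required) & $\le 2E_0\tau^r/(1-\tau)$ & $O(\varpi_d^{r+1})$\\ \hline
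Example \ref{ex:onesided} (duality not required) & $\le 2E_0\tau^r/(1-\tau)$ & $O(\varpi_d^{r+1})$\\ \hline
\end{tabular}
\end{table}

Section II contains three matrix lemmas. Sections III and IV treat fixed and shrinking intervals. Section V shows that neither stability nor duality can be omitted, and Section VI concludes.

\noindent\textbf{Notations}: $\mathbb C_-$ is the open left half-plane and $\one$ is the vector of ones. $\bar M$, $M^T$ and $M^*$ are the conjugate, transpose and conjugate transpose of $M$. We write $\Lambda=\diag(\lambda_k)$ and $g=\diag(g_k)$. $M_S$ is the principal submatrix on an index set $S$. For a positive definite $p$, its \emph{correlation matrix} $\tilde p$ has entries $p_{ik}/\sqrt{p_{ii}p_{kk}}$.

\section{Fundamental Tools}

Let $p\ge0$ be Hermitian and let $g$ and $a=\diag(a_k)$ be diagonal, all of size $n$. The matrix
\begin{equation}
X(p,g)=p\,\bar g\,\bar p\,g
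\end{equation}
is a product of two positive semidefinite matrices, so its eigenvalues are nonnegative. It has a \emph{gap at $r$} if its $r$th largest eigenvalue exceeds the next one. The spectral projector $\Pi$ of the $r$ largest eigenvalues is then called \emph{dominant}. There is always a gap at $0$, with $\Pi=0$. We factor projectors as $\Pi=VW^T$ with $W^TV=I$. For the dominant projector, the eigenvalues of $W^TaV$ are called the \emph{Ritz values}.

\begin{lemma}\label{lem:basic}
The following statements hold.\\
a) A gap at $r$ persists under small perturbations, and the Ritz values are continuous in $(p,g,a)$. Both are unchanged if $(p,g)$ is replaced by $(dpd^*,d^{-2}g)$ with $d$ diagonal and invertible.\\
b) If $g$ vanishes outside $S$ and $X(p_S,g_S)$ has a gap at $r<|S|$, then so has $X(p,g)$, with the same Ritz values.\\
c) If $r=n-1$ and $\mu_k$ are the diagonal entries of $I-\Pi$, the Ritz values are the roots of $\sum_k\mu_k\prod_{l\ne k}(z-a_l)$.\\
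d) Every spectral projector of $X(p,g)$ satisfies $g\Pi=\Pi^Tg$. If $p>0$ and $g$ is invertible, the projector of a simple eigenvalue $\sigma^2$, $\sigma>0$, has the form $uy^T/(y^Tu)$ with $y=\overline{p^{-1}u}$ and $gu=\sigma y$.
\end{lemma}

\begin{IEEEproof}
Part a) follows from $z^{n-r}\det(zI-W^TaV)=\det(zI-\Pi a)$ and $X(dpd^*,d^{-2}g)=dX(p,g)d^{-1}$. In b), $X(p,g)$ is block lower triangular with diagonal blocks $X(p_S,g_S)$ and $0$, and the same determinant formula applies. For c), use Cramer's rule in a basis adapted to $\Pi$. It gives
\[
\det(zI-W^TaV)=\det(zI-a)\,\tr[(I-\Pi)(zI-a)^{-1}].
\]
For d), note that $gX=X^Tg$ and that $\Pi$ is a polynomial in $X$. The antilinear map $u\mapsto p\,\overline{gu}$ has square $X$, so it preserves the eigenline of $\sigma^2$. After a change of phase, an eigenvector satisfies $p\,\overline{gu}=\sigma u$. Finally, $(gu)^T$ is a left eigenvector.
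\end{IEEEproof}

The ellipse in the next lemma is that of the classical elliptical range theorem. We need to reach its points with a \emph{dominant} eigenvector.

\begin{lemma}[Two modes]\label{lem:two}
Let $K=\left[\begin{smallmatrix}1&\kappa\\ \kappa&1\end{smallmatrix}\right]$ with $0<\kappa<1$. Let $\mu_1,\mu_2$ be nonzero complex numbers with
\[
\mu_1+\mu_2=1,\qquad |\mu_1|+|\mu_2|<(1-\kappa^2)^{-1/2}.
\]
There is an invertible diagonal $h$ such that the larger eigenvalue of $Y=h\bar K\bar hK$ is simple and its projector has diagonal $(\mu_1,\mu_2)$. If $\mu_2=\bar\mu_1$, one can take $h_2=\bar h_1$.
\end{lemma}

\begin{IEEEproof}
Write $\mu_1=x+\jmath y$ and consider the quadratic
\[
\chi(t)=t^2+y^2-\kappa^2(x-t)(1-x-t).
\]
Its discriminant is $\kappa^2-4(1-\kappa^2)[y^2+\kappa^2(x-\frac12)^2]$. This is positive exactly when $\mu_1$ is inside the ellipse with foci $0,1$ and major axis $(1-\kappa^2)^{-1/2}$, as assumed. Let $t>t'$ be the roots. Their sum is negative, so $|t|<|t'|$.

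The numbers $x-t$ and $1-x-t$ have product $(t^2+y^2)/\kappa^2\ge t^2$ and sum $1-2t$. Their product is at most $(t-\frac12)^2$, so $t<\frac12$ and both are nonnegative. Hence there is $u\in\mathbb C^2$ with
\[
|u_1|^2=x-t,\qquad |u_2|^2=1-x-t,\qquad \kappa u_1\bar u_2=t+\jmath y .
\]
Then $u_k\overline{(Ku)_k}=\mu_k$ and $u^*Ku=1$. Put $h_k=u_k^2/\mu_k$. We get $h\overline{Ku}=u$, and therefore $Yu=u$.

Evaluating $\chi(-\jmath y)$ gives $(1-\kappa^2)|t+\jmath y||t'+\jmath y|=\kappa^2|\mu_1\mu_2|$. Since $|t|<|t'|$, it follows that $(1-\kappa^2)|u_1u_2|^2<|\mu_1\mu_2|$. So the other eigenvalue of $Y$ is $\det Y=(1-\kappa^2)^2|h_1h_2|^2<1$. As $KY$ is Hermitian, the projector of the eigenvalue $1$ is $uu^*K$, whose diagonal is $(\mu_1,\mu_2)$. If $x=\frac12$, we can choose $u_2=\bar u_1$.
\end{IEEEproof}

A Gramian may weight different modes by factors whose ratios are unbounded. The next lemma deals with this.

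\begin{lemma}[Limits of dominant projectors]\label{lem:limit}
Let $1\le r<n$ and $c>0$. Every sequence of $n\times n$ matrices $p>0$ with $\tilde p\ge cI$ has a subsequence with the following property. There are a partition $S_+\cup S_0\cup S_-$ of the indices, with $0\le r_0:=r-|S_+|<|S_0|$, and a matrix $p_0>0$ indexed by $S_0$. Whenever $g$ is invertible and $X(p_0,g_{S_0})$ has a gap at $r_0$, with dominant projector $\Pi_0$, the matrices $X(p,g)$ eventually have a gap at $r$ and
\begin{equation}\label{limproj}
\Pi\longrightarrow I\oplus\Pi_0\oplus0 .
\end{equation}
If $\tilde p\to I$, then $p_0$ is diagonal and is a limit of positive multiples of $p_{S_0}$.
\end{lemma}

\begin{IEEEproof}
Multiply each $p$ by a positive number so that its $(r+1)$th largest diagonal entry is $1$. Pass to a subsequence on which all diagonal entries converge in $[0,\infty]$. Let $S_+$, $S_0$, $S_-$ collect the infinite, positive finite and zero limits. Then $0\le r_0<|S_0|$.

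Let $d$ be the diagonal part of $p$ and $\hat P=(I+p)^{-1}$. From $cd\le p\le nd$ we get
\[
(I+nd)^{-1}\le\hat P\le(I+cd)^{-1}.
\]
Along a further subsequence $\hat P$ converges. These inequalities force the limit to be $0\oplus(I+p_0)^{-1}\oplus I$ with $p_0>0$. If $\tilde p\to I$, the constants $c$ and $n$ can be replaced by numbers tending to $1$, which proves the last assertion.

Put $Q=\bar g\bar pg$, $Q_0=\bar g_{S_0}\bar p_0g_{S_0}$ and $X_0=p_0Q_0$. Then
\[
\hat Q:=(I+Q)^{-1}=g^{-1}\big[I+\overline{\hat P}(|g|^{-2}-I)\big]^{-1}\overline{\hat P}\,\bar g^{-1}\longrightarrow0\oplus(I+Q_0)^{-1}\oplus I,
\]
because the bracket has an invertible limit. Next, $\hat P(zI-pQ)\hat Q=R(z)$, where
\[
R(z)=z\hat P\hat Q-(I-\hat P)(I-\hat Q)\longrightarrow(-I)\oplus(I+p_0)^{-1}(zI-X_0)(I+Q_0)^{-1}\oplus zI .
\]
Choose a circle centered at $0$ with exactly $r_0$ eigenvalues of $X_0$ outside it and none on it. Uniformly on this circle,
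\[
(zI-pQ)^{-1}=\hat QR(z)^{-1}\hat P\longrightarrow0\oplus(zI-X_0)^{-1}\oplus z^{-1}I .
\]
By contour integration, the projector of the eigenvalues inside the circle tends to $0\oplus(I-\Pi_0)\oplus I$. This limit has rank $n-r$, which gives the gap and \eqref{limproj}.
\end{IEEEproof}

\section{Accuracy Barrier over a Fixed Frequency Interval}

We first define the class of methods. We then show what stability preservation implies for their Gramians and deduce the worst-case error.

\begin{definition}[Two-sided method]\label{def:method}
For a given interval, a two-sided method consists of the following data.\\
a) A rule that assigns a matrix $\mathcal P(A,B)>0$ to every controllable single-input pair with distinct eigenvalues in $\mathbb C_-$, such that for all invertible $T$
\begin{equation}\label{cov}
\mathcal P(TAT^{-1},TB)=T\,\mathcal P(A,B)\,T^* .
\end{equation}
b) A M\"obius transformation $\phi$ with no pole in $\mathbb C_-$.\\
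c) A rational \emph{weight} $\psi$ with no zero or pole in $\mathbb C_-$. We write $f$ for an analytic square root of $\psi$ on $\mathbb C_-$.

The Gramians of \eqref{sys} are $P=\mathcal P(A,B)$ and $Q=\mathcal P(A^T,C^T)^T$. Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $PQ$. If $\sigma_r>\sigma_{r+1}$ and $VW^T$ is the dominant projector, the reduced model is
\begin{equation}\label{red}
\begin{aligned}
A_r&=\phi^{-1}\big(W^T\phi(A)V\big),\\
G_r(s)&=Cf(A)V\,\psi(A_r)^{-1}(sI-A_r)^{-1}\,W^Tf(A)B+D_r .
\end{aligned}
\end{equation}
The constant $D_r$ may depend on $G$ in any way. The method \emph{preserves stability at order $r$} if $A_r$ is defined and Hurwitz whenever $n>r$ and $\sigma_r>\sigma_{r+1}$.
\end{definition}

Thus one balances and truncates the extended system $(\phi(A),f(A)B,Cf(A))$ and then transforms back. The case $\phi(z)=z$, $\psi=1$ contains standard truncation, the method of \cite{GJ}, and Enns' method with equal input and output weights. SPA has $\phi(z)=1/z$ and $\psi=\phi^2$. SF-type FDBT with parameters $\epsilon,\varpi$ has $\phi(z)=1/(\epsilon+\jmath\varpi-z)$ and $\psi=\phi^2$. Interval-type FDBT has $\phi(z)=z$ and $\psi=\varpi_d^2e$, where
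\begin{equation}
e(z)=\frac1{(\jmath\varpi_1-z)(\jmath\varpi_2-z)} .
\end{equation}

By \eqref{cov} we may use the realization $A=\Lambda$, $B=\one$, $C=\one^Tg$. From now on we put
\[
p=\mathcal P(\Lambda,\one),\qquad a=\phi(\Lambda),\qquad v=f(\Lambda)\one,\qquad F=(e/\psi)\circ\phi^{-1}.
\]
Note that $p$ does not depend on $g$, and that $v_k^2F(a_k)=e(\lambda_k)$.

\begin{proposition}\label{prop:modal}
We have $PQ=X(p,g)$. If $A_r$ is Hurwitz, then for every $D_r$
\begin{equation}\label{chord}
E(G,G_r)\ge\varpi_d\,|\delta(g,\Pi)|,\qquad \delta(g,\Pi):=v^Tg\big[F(a)-VF(W^TaV)W^T\big]v .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Taking $T=g$ in \eqref{cov} gives $Q=(gp\bar g)^T=\bar g\bar pg$. The resolvent identity gives
\[
G(\jmath\varpi_1)-G(\jmath\varpi_2)=2\jmath\varpi_d\,Ce(A)B=2\jmath\varpi_d\,v^TgF(a)v .
\]
For \eqref{red} the same difference is $2\jmath\varpi_d\,v^TgVF(W^TaV)W^Tv$. So the errors at the two endpoints differ by $2\jmath\varpi_d\delta$, and one of them has modulus at least $\varpi_d|\delta|$.
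\end{IEEEproof}

If $a_*$ is any number that is not a pole of $F$, then
\begin{equation}\label{api}
VF(W^TaV)W^T=\Pi F(a_\Pi),\qquad a_\Pi:=\Pi a\Pi+a_*(I-\Pi).
\end{equation}
This shows that $\delta$ is continuous in $\Pi$ wherever it is defined.

For distinct $i,k\in S$ define the \emph{partial correlation}
\[
\kappa_{ik}(S)=\frac{|K_{ik}|}{\sqrt{K_{ii}K_{kk}}},\qquad K=(p_S)^{-1}.
\]
Jacobi's formula for the minors of an inverse gives
\begin{equation}\label{jacobi}
1-\kappa_{ik}(S)^2=\frac{\det p_S\,\det p_{S\setminus\{i,k\}}}{\det p_{S\setminus\{i\}}\,\det p_{S\setminus\{k\}}}.
\end{equation}

\begin{proposition}[Stability limits correlation]\label{prop:corr}
Suppose that a two-sided method preserves stability at order $r\ge1$. Let $|S|=r+1$ and let $i,k\in S$ be distinct. For every $z$ with $\re z\ge0$ that is not the pole of $\phi$,
\begin{equation}\label{corr}
\sqrt{1-\kappa_{ik}(S)^2}\ \ge\ \frac{|a_i-a_k|}{|\phi(z)-a_i|+|\phi(z)-a_k|}.
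\end{equation}
\end{proposition}

\begin{IEEEproof}
Suppose that \eqref{corr} fails. Then $\kappa=\kappa_{ik}(S)>0$, and by continuity we may assume $\re z>0$. The point $\theta=\phi(z)$ lies outside the closure of $\phi(\mathbb C_-)$. Write $\theta=\mu_ia_k+\mu_ka_i$ with $\mu_i+\mu_k=1$. Both coefficients are nonzero, and the failure of \eqref{corr} says that $|\mu_i|+|\mu_k|<(1-\kappa^2)^{-1/2}$.

By the scaling in Lemma \ref{lem:basic}a), we may assume that the block $K_{\{i,k\}}$ of $K=(p_S)^{-1}$ has the form in Lemma \ref{lem:two}. Take $h$ from that lemma and extend it by zeros to $S$. The matrix $h\bar K\bar hK$ is block upper triangular. Its largest eigenvalue is simple, and the diagonal of its projector consists of $\mu_i$, $\mu_k$ and zeros. For this diagonal, the polynomial in Lemma \ref{lem:basic}c) vanishes at $\theta$.

Replace the zeros on the diagonal of $h$ by small nonzero numbers and put $g_S=h^{-1}$. Then $X(p_S,g_S)=(h\bar K\bar hK)^{-1}$ has a simple smallest eigenvalue. It therefore has a gap at $r$, and a Ritz value close to $\theta$. By Lemma \ref{lem:basic}a) and b), this remains true when the indices outside $S$ receive sufficiently small nonzero residues. We obtain a system \eqref{sys} with a Ritz value outside $\phi(\mathbb C_-)$, which contradicts stability preservation.
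\end{IEEEproof}

\begin{remark}
For $\phi(z)=z$, minimizing the denominator over the imaginary axis turns \eqref{corr} into
\[
1-\kappa_{ik}(S)^2\ge\left|\frac{\lambda_i-\lambda_k}{\lambda_i+\bar\lambda_k}\right|^2 .
\]
By \eqref{jacobi} and Cauchy's determinant, equality holds whenever $p_{ik}=-v_i\bar v_k/(\lambda_i+\bar\lambda_k)$. Hence the standard Gramian and the interval-type Gramian of \cite{DB1} are both extremal.
\end{remark}

\begin{theorem}[Exact worst-case error]\label{thm:fixed}
Let $r\ge1$ and $L>\varpi_d$.\\
1) Every $G\in\mathcal G_L$ has in-band distance at most $E_0$ from a constant.\\
2) Every two-sided method that preserves stability at order $r$ satisfies
\begin{equation}\label{barrier}
\sup_G E(G,G_r)\ge E_0 ,
\end{equation}
where $G$ ranges over the systems in $\mathcal G_L$ with positive residues, $n>r$ and $\sigma_r>\sigma_{r+1}$.\\
3) Some two-sided method preserves stability at all orders and has error at most $E_0$ on $\mathcal G_L$.
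\end{theorem}

\begin{IEEEproof}
1) After a frequency shift, $\varpi_c=0$. For $|\omega|\le\varpi_d$ and $|\lambda|\ge L$ we have
\begin{gather*}
\frac1{\jmath\omega-\lambda}+\frac{\lambda}{\lambda^2+\varpi_d^2}=\frac{\varpi_d^2+\jmath\omega\lambda}{(\jmath\omega-\lambda)(\lambda^2+\varpi_d^2)},\\
\varpi_d^2|\jmath\omega-\lambda|^2-|\varpi_d^2+\jmath\omega\lambda|^2=(\varpi_d^2-\omega^2)(|\lambda|^2-\varpi_d^2)\ge0 .
\end{gather*}
So $1/(\jmath\omega-\lambda)$ stays within $\varpi_d/|\lambda^2+\varpi_d^2|\le E_0$ of a constant. Sum over the modes and use $\sum_k|g_k|\le1$.

2) Fix $n>r$ and $0<\eta<1$. Choose distinct $\omega_1,\dots,\omega_n$ in $[\varpi_c+L,\varpi_c+L+\eta]$ such that no $\jmath\omega_k$ is a pole of $\phi$ or a zero or pole of $\psi$. Put $\lambda_k=-\zeta+\jmath\omega_k$ and let $\zeta\downarrow0$ along a sequence.

With $z=\jmath\omega_i$, the right side of \eqref{corr} tends to $1$. Thus for every $S$ with $|S|=r+1$, the correlation matrix of $(p_S)^{-1}$ tends to $I$, and so does that of $p_S$. Any two indices lie in such a set, so $\tilde p\to I$.

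Apply Lemma \ref{lem:limit}; the matrix $p_0$ is diagonal. Choose $g_k\in[(1-\eta)/n,1/n]$ so that the numbers $g_k(p_0)_{kk}$, $k\in S_0$, are distinct. Along the subsequence, there is eventually a gap at $r$, and $\Pi$ tends to the coordinate projector of a set $J$ of $r$ indices. The vectors $v$ stay bounded and $F$ is finite at every $\phi(\jmath\omega_k)$. By \eqref{api},
\[
\delta(g,\Pi)\longrightarrow\sum_{k\notin J}g_k\,e(\jmath\omega_k)=-\sum_{k\notin J}\frac{g_k}{(\omega_k-\varpi_c)^2-\varpi_d^2}.
\]
All these systems belong to $\mathcal G_L$, so \eqref{chord} gives
\[
\sup_GE(G,G_r)\ge(1-\eta)\Big(1-\frac rn\Big)\frac{\varpi_d}{(L+\eta)^2-\varpi_d^2}.
\]
Let $n\to\infty$ and $\eta\to0$.

3) Let $\Gamma_k$ be the eigenprojectors of $A$. Take $\mathcal P(A,B)=\sum_k\Gamma_kBB^*\Gamma_k^*$, $\phi(z)=z$ and $\psi=1$. Then $p=I$, and the method keeps the $r$ modes with largest $|g_k|$. Apply the estimate in 1) to the discarded modes and add the resulting constant to $D_r$.
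\end{IEEEproof}

Proposition \ref{prop:corr} used complex residues. The barrier does not rest on them. Call a method \emph{real} if $\mathcal P$ is real-valued and defined only for real pairs, and if \eqref{cov} and stability preservation are required only for real data.

\begin{theorem}[Real methods]\label{thm:real}
Let $\varpi_c=0$, $L>\varpi_d$, and let $r\ge2$ be even. Suppose that a real two-sided method with $\phi(z)=z$ or $\phi(z)=1/z$ preserves stability at orders $1$, $2$ and $r$. Then \eqref{barrier} holds with $G$ further restricted to real systems.
\end{theorem}

\begin{IEEEproof}
Use poles $-\zeta\pm\jmath\omega_k$, with $n/2$ frequencies chosen as before, and residues that are conjugate on conjugate poles. Take a real controllable pair $(A,B)$ with these poles, and $T$ with $TAT^{-1}=\Lambda$ and $TB=\one$. Rows of $T$ that belong to conjugate poles are conjugate. Hence $C=\one^TgT$ and $U=T^TgT$ are real. Since $UAU^{-1}=A^T$ and $UB=C^T$, we have $Q=UPU$. With $p=TPT^*$ this gives $T^{-*}QT^{-1}=\bar g\bar pg$, so Proposition \ref{prop:modal} still holds. Interchanging all conjugate indices turns $p$ into $\bar p$. We claim that $\tilde p\to I$ as $\zeta\downarrow0$.

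First let $\{1,2\}$ be a conjugate pair with $\kappa=|\tilde p_{12}|>0$. A scaling $\diag(d_1,\bar d_1)$ brings $(p_{\{1,2\}})^{-1}$ to the form in Lemma \ref{lem:two}. Apply that lemma with $\mu_1=\bar\mu_2=(1\pm\jmath\kappa)/2$. As in Proposition \ref{prop:corr}, we obtain real systems whose Ritz value at order $1$ is arbitrarily close to $\re a_1\pm\kappa\im a_1$. Since $\phi(\mathbb C_-)=\mathbb C_-$, stability gives $\kappa\le|\re a_1/\im a_1|\to0$.

Next let $\{1,2\}$ and $\{3,4\}$ be two conjugate pairs. Any limit point of $\tilde p_{\{1,2,3,4\}}$ has the form $q=\left[\begin{smallmatrix}I&Z^*\\ Z&I\end{smallmatrix}\right]$. Let $a_1,\dots,a_4$ take their limit values, which are distinct and imaginary. Put $g=\diag(\beta,\bar\beta,t\gamma,t\bar\gamma)$ with $|\beta|=|\gamma|=1$. At $t=0$ we have $X(q,g)=\left[\begin{smallmatrix}I&0\\ Z&0\end{smallmatrix}\right]$. So for small $t>0$ there is a gap at $2$, and we can take $V=\left[\begin{smallmatrix}I\\ Z+O(t)\end{smallmatrix}\right]$.

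Lemma \ref{lem:basic}d) gives $V^Tg=(V^TgV)W^T$, and $V^TgV$ is invertible for small $t$. The Ritz values are therefore the roots of $\det V^Tg(zI-a)V$. One of them is
\[
a_1+t\bar\beta\big[\gamma q_{31}^2(a_3-a_1)+\bar\gamma q_{41}^2(a_4-a_1)\big]+O(t^2).
\]
Unless $q_{31}=q_{41}=0$, we can choose $\gamma$, then $\beta$, then $t$ to make its real part positive. By Lemma \ref{lem:basic}a) and b), this contradicts stability at order $2$ for some small $\zeta$. So the first column of $Z$ vanishes, and the second does by conjugate symmetry. This proves the claim.

In Lemma \ref{lem:limit}, the sets $S_+$, $S_0$, $S_-$ are now unions of pairs. Thus $r_0$ is even, and $p_0$ is diagonal and constant on pairs. Choose $g_k\in[(1-\eta)/n,1/n]$ constant on pairs, with $g_k(p_0)_{kk}$ different on different pairs. The rest of the proof of Theorem \ref{thm:fixed}, part 2), applies unchanged.
\end{IEEEproof}

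\begin{remark}
Standard balancing of a lightly damped system is known to be close to modal decomposition, by work of Jonckheere \cite{Jon} and Gregory \cite{Gre}. There this is read off from the explicit Gramian. Here it is forced on an unknown Gramian by stability preservation. The hard systems have positive residues, so with $D=0$ they are passive.
\end{remark}

\section{Accuracy Barrier over Shrinking Frequency Intervals}

The previous section used specially chosen poles. We now fix arbitrary poles and let $\varpi_d\to0$. The first step is to show that, for a fixed positive definite Gramian, the quantity $\delta$ in \eqref{chord} almost never vanishes.

\begin{proposition}\label{prop:generic}
Let $p>0$, let $a$ be diagonal and let $v$ have no zero entry. Let $F=N/M$, where the polynomials $N$ and $M$ do not vanish at any $a_k$. For almost every $g\in\mathbb C^n$, the matrix $X(p,g)$ has distinct eigenvalues, and each of its spectral projectors $\Pi=VW^T\ne I$ satisfies $\det M(W^TaV)\ne0$ and $\delta(g,\Pi)\ne0$.
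\end{proposition}

\begin{IEEEproof}
Fix $a_*$ with $M(a_*)\ne0$ and define
\[
\Psi(g,\Pi)=\big(\det M(a_\Pi)\big)^2\,v^Tg\,[F(a)-\Pi F(a_\Pi)]\,v .
\]
This is a polynomial in the entries of $g$ and $\Pi$, and it is divisible by $\det M(a_\Pi)$. By \eqref{api}, it is nonzero exactly when both required conditions hold. Call $g$ \emph{good} if $X(p,g)$ has distinct eigenvalues and $\Psi(g,\Pi)\ne0$ for all its spectral projectors $\Pi\ne I$, including $\Pi=0$.

\emph{Step 1: projectors of rank $n-1$.} Let $g$ be invertible and let $I-\Pi$ be the projector of a simple eigenvalue $\sigma^2$. Take $u,y$ from Lemma \ref{lem:basic}d), scaled so that $\|u\|=\sigma$. They have the same support $S$, and $y_S=\overline{K_Su_S}$ with $K=p^{-1}$. The projector $\Pi$ is the identity on the indices outside $S$, so those residues cancel from $\Psi$. Substituting $g_k=\sigma y_k/u_k$ for $k\in S$ gives $\Psi=\sigma\,\Theta_S(u_S,y_S)$ with a rational function $\Theta_S$.

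As a function of independent variables $u_S,y_S$, it is not identically zero. Indeed, pick $k\in S$, and put $u_k=y_k=1$ and $u_l=t$, $y_l=t^2$ for the other $l\in S$. As $t\to0$, the value tends to $v_k^2F(a_k)M(a_*)^2\prod_{l\ne k}M(a_l)^2\ne0$.

Since $K_S$ is invertible, $\Theta_S(u_S,\overline{K_Su_S})$ is a nonzero rational function of $(u_S,\bar u_S)$. Its zero set has measure zero. If $\Psi=0$, then $g_S$ lies in the image of this set under the smooth map
\[
u_S\mapsto\Big(\|u_S\|\,\overline{(K_Su_S)_k}\,/\,u_k\Big)_{k\in S},
\]
and that image also has measure zero. There are finitely many sets $S$. Hence, for almost every $g$, we have $\Psi\ne0$ for all projectors of this kind.

\emph{Step 2: one good point suffices.} By Lagrange interpolation, $\prod_{\Pi\ne I}\Psi(g,\Pi)$ is a symmetric rational function of the eigenvalues of $X(p,g)$. Its coefficients are polynomials in $(g,\bar g)$, and its denominator is a product of differences of eigenvalues. Multiplying by a sufficiently high power of the discriminant gives a polynomial in $(g,\bar g)$ that is nonzero exactly at the good points. So if one $g$ is good, almost every $g$ is good.

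\emph{Step 3: induction on $n$.} Step 1 covers $n=1$. For $n>1$, choose an invertible $g'$ that is good for the first $n-1$ indices, and put $g^0=g'\oplus0$. Then $X(p,g^0)$ is block lower triangular and has distinct eigenvalues. A spectral projector $\Pi$ of rank at most $n-2$ is block lower triangular, with leading block $\Pi'\ne I$ and last diagonal entry $0$ or $1$. Therefore $\Psi(g^0,\Pi)$ equals $\Psi(g',\Pi')$ times $M(a_*)^2$ or $M(a_n)^2$, and is nonzero. This persists near $g^0$. By Step 1, almost every point near $g^0$ is good.
\end{IEEEproof}

\begin{theorem}[First-order barrier]\label{thm:order}
Fix $\varpi_c$, distinct $\lambda_1,\dots,\lambda_n\in\mathbb C_-$ and $1\le r<n$. For each member of a sequence $\varpi_d\to0$, choose any two-sided method that preserves stability at all orders. Assume that the degrees of the weights $\psi$ are bounded. Then there is a subsequence along which, for almost every $g\in\mathbb C^n$, we eventually have $\sigma_r>\sigma_{r+1}$ and
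\begin{equation}
\liminf\frac{E(G,G_r)}{\varpi_d}>0 .
\end{equation}
In particular, no valid in-band error bound for these methods is $o(\varpi_d)$ on such a system.
\end{theorem}

\begin{IEEEproof}
We pass to subsequences several times, always independently of $g$.

Following $\phi$ by an invertible affine map does not change $A_r$. So we may write $\phi(z)=(z+1)/(1-\nu(z+1))$, where $|\nu|\le1$ because the pole is not in $\mathbb C_-$. Let $\nu$ converge. The limit $\phi_0$ is again a M\"obius transformation with no pole in $\mathbb C_-$.

Apply \eqref{corr} at a fixed $z$ other than the pole of $\phi_0$. It bounds all the numbers $1-\kappa_{ik}(S)^2$ away from zero. A telescoping product of \eqref{jacobi} gives
\[
\det\tilde p=\prod_{i<k}\Big(1-\kappa_{ik}\big(\{1,\dots,i\}\cup\{k\}\big)^2\Big).
\]
Since $\tilde p\le nI$, we conclude that $\tilde p\ge cI$ for a fixed $c>0$. Take the subsequence, the partition and the matrix $p_0$ from Lemma \ref{lem:limit}.

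Write $F=N/M$ with coprime polynomials; their degrees are bounded. Multiplying $\psi$ by a constant does not change $G_r$, so both coefficient vectors may be taken of unit norm. Let them converge to nonzero polynomials $N_0$ and $M_0$. The polynomials $N$ and $M$ have no zero in $\phi(\mathbb C_-)$, which eventually contains a fixed disc around each $\phi_0(\lambda_k)$. By Hurwitz's theorem, $N_0$ and $M_0$ do not vanish at these points. Thus $v_k^2=e(\lambda_k)/F(a_k)$ has a finite nonzero limit, and we may let $v$ converge.

Apply Proposition \ref{prop:generic} to $p_0$ and the limit data on $S_0$, and write $\delta_0$ for the corresponding function $\delta$. For almost every $g$, \eqref{limproj} and \eqref{api} give
\[
\delta(g,\Pi)\longrightarrow\delta_0(g_{S_0},\Pi_0)+\sum_{k\in S_-}\frac{g_k}{(\jmath\varpi_c-\lambda_k)^2}.
\]
If $S_-$ is empty, this limit is nonzero because $\Pi_0\ne I$. Otherwise it is a nonconstant affine function of $g_{S_-}$, so it is again nonzero almost everywhere. The claim follows from \eqref{chord}.
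\end{IEEEproof}

\begin{proposition}[The barrier is attained]\label{prop:attain}
If $\sigma_r>\sigma_{r+1}$, interval-type FDBT \cite[Algorithm 2]{DB1} satisfies
\begin{equation}
E(G,G_r)\le2\sum_{i>r}\sigma_i+\frac{2\,|\re\tr A|}{\varpi_d}\,\sigma_{r+1}.
\end{equation}
For fixed $G$ and $\varpi_c$, the right side is $O(\varpi_d)$ as $\varpi_d\to0$.
\end{proposition}

\begin{IEEEproof}
Shift to $\varpi_c=0$, so that $e(z)=1/(z^2+\varpi_d^2)$. The method applies standard balanced truncation to $H(s)=Cf(A)(sI-A)^{-1}f(A)B$, with result $H_r$. It chooses $D_r$ so that $D-CAe(A)B$ has the same value for $G$ and $G_r$. Let $b_i,c_i$ be the entries of $f(A)B$ and $Cf(A)$ in balanced coordinates. The identity
\[
\frac1{s-z}=-z\,e(z)-s\,e(z)+\frac{(s^2+\varpi_d^2)\,e(z)}{s-z},
\]
applied to $A$ and to $A_r$, gives
\[
G(s)-G_r(s)=\Big(1+\frac{s^2}{\varpi_d^2}\Big)\big(H(s)-H_r(s)\big)-\frac s{\varpi_d^2}\sum_{i>r}c_ib_i .
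\]
On the imaginary axis $|H-H_r|\le2\sum_{i>r}\sigma_i$, by the classical bound \cite{Enns,ZDG}. The diagonals of the two Lyapunov equations give $|b_i|^2=|c_i|^2=-2\sigma_i\re A_{ii}$. Hence $|\sum_{i>r}c_ib_i|\le2\sigma_{r+1}|\re\tr A|$, which proves the estimate. Finally, in fixed coordinates $f(A)=O(\varpi_d)$, so every $\sigma_i$ is $O(\varpi_d^2)$.
\end{IEEEproof}

\begin{remark}
The barriers concern rates and worst cases, so they are compatible with the small errors reported in \cite{DB1} for particular systems. They do not cover coordinate-dependent Gramians such as those of \cite{WSL,GA}, controllability Gramians that depend on $C$, or a subsequent refitting of the residues of $G_r$.
\end{remark}

\section{Examples}

Let $\varpi_c=0$, $\phi(z)=\varpi_d/z$ and $\psi(z)=z^{-2}$. Put $\Phi=\varpi_dA^{-1}$, $B_e=A^{-1}B$ and $C_e=CA^{-1}$. Then
\[
G(s)=G(0)-\varpi_d\,C_e(\xi I-\Phi)^{-1}B_e,\qquad\xi=\varpi_d/s,
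\]
and the interval is mapped into $|\xi|\ge1$. This is essentially a special case of the transformation in \cite{DB2}. Choose $D_r$ so that $G_r(0)=G(0)$.

We use the discrete-time truncation bound \cite{HP,ZDG}. It applies when $\Phi$ has spectral radius less than one and $P,Q>0$ satisfy
\begin{equation}\label{stein}
P-\Phi P\Phi^*\ge B_eB_e^*,\qquad Q-\Phi^*Q\Phi\ge C_e^*C_e .
\end{equation}
It states that balanced truncation of $(\Phi,B_e,C_e)$ with $\sigma_r>\sigma_{r+1}$ has error at most $2\sum_{i>r}\sigma_i$ on $|\xi|\ge1$. Thus $E(G,G_r)\le2\varpi_d\sum_{i>r}\sigma_i$.

If some $|\lambda_k|\le\varpi_d$, both examples use the standard Gramians and reduce to SPA. Otherwise both use
\[
P=\sum_{m\ge0}\Phi^mB_eB_e^*(\Phi^*)^m .
\]

\begin{example}[Without duality]\label{ex:onesided}
Let $Q'$ be any positive multiple of $\sum_k\Gamma_k^*C_e^*C_e\Gamma_k$, where $\Gamma_k$ are the eigenprojectors of $A$. This rule respects changes of coordinates, but it is not dual to the rule for $P$. We have $\Phi^*Q'+Q'\Phi<0$. In balanced coordinates this inequality passes to the leading block, so $A_r$ is Hurwitz. This is the mechanism of Enns' one-sided weighting \cite{Enns}.

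Let $G\in\mathcal G_L$. The multiple does not affect $G_r$, so take it to be $n/(1-\tau^2)$. Then $(P,Q')$ satisfies \eqref{stein} by the Cauchy--Schwarz inequality. The first $i$ terms of $P$ have rank at most $i$, and therefore
\[
\sigma_{i+1}^2\le\sum_{m\ge i}B_e^*(\Phi^*)^mQ'\Phi^mB_e\le\frac{\tau^{2i}\,n\sum_k|g_k|^2}{(1-\tau^2)^2L^4}\le\frac{\tau^{2i}}{(L^2-\varpi_d^2)^2}.
\]
Whenever $\sigma_r>\sigma_{r+1}$, the stable reduced model thus satisfies
\begin{equation}\label{fast}
E(G,G_r)\le\frac{2\tau^r}{1-\tau}\,E_0 .
\end{equation}
For $L=2\varpi_d$ and $r=30$ this is less than $4\cdot10^{-9}E_0$, while Theorem \ref{thm:fixed} gives at least $E_0$ in the worst case for every stability-preserving two-sided method. Any fixed system is a multiple of a member of some $\mathcal G_L$, so \eqref{fast} also gives the rate $O(\varpi_d^{r+1})$.
\end{example}

\begin{example}[Without stability preservation]\label{ex:unstable}
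Take the dual Gramian $Q=\sum_{m\ge0}(\Phi^*)^mC_e^*C_e\Phi^m$. The method is now two-sided. This $Q$ is the least solution of the second inequality in \eqref{stein}, so $Q\le Q'$. Hence \eqref{fast} holds whenever the reduced model is defined. Taking $L$ large and comparing with Theorem \ref{thm:fixed} shows that this method fails to preserve stability at each order $r\ge1$.
\end{example}

\section{Conclusions and Future Work}

In a two-sided method, stability preservation limits the modal correlations of the Gramian, whatever the frequency interval. As a result, the worst-case in-band error on $\mathcal G_L$ is no smaller than that of a static gain, at any reduced order. With stability at all orders and weights of bounded degree, the accuracy on shrinking intervals is at most first order for almost every system. Interval-type FDBT attains that order, so other choices within this class can improve only its constants.

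Giving up duality removes both barriers while retaining stability. It remains open whether similar barriers hold for the coordinate-dependent Gramians of \cite{WSL,GA}, and whether Theorem \ref{thm:order} extends to methods that preserve stability only for real systems.

\end{document}
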